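# A SHARP THRESHOLD FOR IMITATING AND DECORRELATING FRACTIONAL NOISE BY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We determine how large a linear model must be to imitate, or to decorrelate, $n$ observations of fractional Gaussian noise with $H\ne1/2$, or of a Gaussian fractional ARIMA process with $0<|d|<1/2$. Size is measured by the order, the largest rank of the covariance between a past and its future. This covers ARMA processes, time-varying state space models and wavelet schemes. The Kullback–Leibler divergence, in either direction, to the nearest Gaussian model of order $r$ is $ne^{-2\pi\sqrt r}$ up to a power of $r$, provided $n$ exceeds $e^{2\pi\sqrt r}$ by such a power. In total variation there is a sharp threshold at $r=(\log n)^2/(4\pi^2)$, whatever the memory parameter. Slightly above it, a stationary ARMA process is asymptotically indistinguishable from the noise. Slightly below it, every Gaussian model, stationary or not, is asymptotically singular to the noise. We deduce a lower bound on the overlap of any decorrelating system of functions and find the best excess risk of linear forecasts with $r$ states, up to a power of $r$. We also show that a penalized likelihood fit of ARMA models selects the threshold order.

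## 1. Introduction

In the regression model

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

errors with long memory are customarily contrasted with ARMA errors. Wang (1996) studied how the difference affects minimax rates for $f$. His main tool was a wavelet–vaguelette decomposition (WVD), which converts fractional Gaussian noise exactly into white noise [see also Meyer, Sellan and Taqqu (1999)]. Its vaguelettes have unbounded support. The compactly supported wavelets used in computation only weaken the correlation [Tewfik and Kim (1992)].

Two questions arise. How local, or how small, can a linear transformation be if it is to make $n$ such errors statistically indistinguishable from white noise? And up to what order can an ARMA model be told from long memory on $n$ observations? The second question goes back to the controversy in hydrology over fractional and autoregressive models, recounted by Graves, Gramacy, Watkins and Franzke (2017). We show that both are governed by the number

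$$\frac{(\log n)^2}{4\pi^2}.\tag{2}$$

Finite-order substitutes for fractional noise have a long history. Mandelbrot (1971) used sums of AR(1) processes, and Granger (1980) derived long memory from their aggregation. Basak, Chan and Palma (2001) studied forecasting by ARMA approximations. Sørbye, Myrvoll-Nilsen and Rue (2019) found numerically that three or four AR(1) components give a very good fit. Bayer and Breneis (2023) proved strong approximation bounds of the form $e^{-c\sqrt r}$ for fractional Volterra equations. Dvijotham, McMahan, Pillutla, Steinke and Thakurta (2024) used the same rate for streaming noise generation. Song (2026) studies the state and context that sequence models need for forecasting under long memory.

Root-exponential rates originate in rational approximation [Newman (1964)]. The exact exponents for powers of $x$ are known from Ganelius (1979) and Stahl (2003), and those for eigenvalues of Hankel matrices from Widom (1966). That theory suggests the constant in (2) for stationary ARMA models, and our upper bound uses its methods. It does not, however, bound the distance between the laws of finite samples from below. Nor does it apply to schemes that vary with time, as every wavelet scheme does. Our main contribution is a converse for finite samples, with the exact exponent, that holds for all models of a given order. In particular, time variation, multiresolution structure and knowledge of $n$ cannot improve the constant in (2). To our knowledge, neither this converse nor the threshold was known.

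For the converse we construct $r+1$ filters, spread over many time scales, and apply them on both sides of a time point. Under a model of order $r$, some combination of the outputs has zero covariance across that point. The filters contain all-pass factors, which leave their variances unchanged but force every combination to have a definite covariance under fractional noise. Adding the products over time gives a quadratic test. The combination may change from one time point to the next, so stationarity of the model is never needed.

Section 2 states the main theorems, and Section 3 applies them to regression, decorrelation and prediction. Sections 4 to 6 give the proofs. Section 7 treats order selection and the scope of the results.

## 2. Fractional noise and models of finite order

### 2.1. The error process

Let $(\varepsilon_i)$ be a stationary Gaussian process with mean 0 and covariances $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}S(\lambda)\,d\lambda$. Write $P_n$ for the law of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. Throughout, $0<|d|<1/2$ and the following condition is in force.

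**CONDITION A.** $S=\rho S_0$, where $\rho$ is the spectral density of an ARMA process with no roots on the unit circle and $S_0(\lambda)\asymp|\lambda|^{-2d}$ on $[-\pi,\pi]$. The covariances belonging to $S_0$ satisfy

$$R_0(k)=\operatorname{sgn}(d)\int_{[0,1)}z^{k-1}\,\nu(dz),\qquad k\ge1,\tag{3}$$

for a finite measure $\nu$ such that $\nu(dz)\ge c(1-z)^{-2d}dz$ near $z=1$, with $c>0$.

Every Gaussian fractional ARIMA$(p,d,q)$ process whose ARMA part has no roots on the unit circle satisfies this condition. Indeed, for $S_0=|1-e^{i\lambda}|^{-2d}$,

$$R_0(k)=\frac{\sin\pi d}{\pi}\int_0^1z^{k+d-1}(1-z)^{-2d}\,dz .$$

So does fractional Gaussian noise, with $d=H-1/2$ and $\rho=1$, because for $k\ge1$

$$
\begin{aligned}
R_0(k)&=H(2H-1)\int_{-1}^1(1-|u|)(k+u)^{2H-2}du\\
&=\frac{H(2H-1)}{\Gamma(2-2H)}\int_0^\infty e^{-kt}\Big(\frac{2\sinh(t/2)}t\Big)^2t^{-2d}\,dt .
\end{aligned}
$$

The letters $C$ and $c$ denote positive constants that depend only on $S$ and may change from line to line. For $r\ge2$, a factor $r^C$ absorbs any constant.

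### 2.2. The order of a model

For an $n\times n$ covariance matrix $\Gamma$ and $1\le t<n$, put

$$r_t(\Gamma)=\operatorname{rank}\,(\Gamma_{ij})_{i\le t<j}.$$

This is the dimension of the predictor space of Akaike (1974). The *order* of a law on $\mathbb R^n$ with covariance $\Gamma$ is $\max_tr_t(\Gamma)$.

A vector *straddles* $t$ if it has a nonzero entry at some index $i\le t$ and at some index $j>t$. Each of the following has order at most $r$:

1. a stationary ARMA$(r,r)$ process;
2. a linear state space model with $r$ states and arbitrary time-varying coefficients;
3. a hidden Markov model with $r+1$ regimes and finite variances;
4. a sum $\sum_i\xi_iv_i$ with uncorrelated coefficients $\xi_i$, if at most $r$ of the vectors $v_i$ straddle any one point.

If $\Gamma$ is invertible, the formula for a partitioned inverse gives

$$r_t(\Gamma^{-1})=r_t(\Gamma).\tag{4}$$

### 2.3. Main results

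Let $K(P,Q)=\int\log(dP/dQ)\,dP$, let $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and let $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$. Recall that $\operatorname{TV}\ge1-\operatorname{aff}$, and that $K(P,Q)$ and $K(Q,P)$ are both at least $-2\log\operatorname{aff}(P,Q)$.

**THEOREM 1.** *Assume Condition A. There is a constant $C$ such that the following hold whenever $r\ge2$ and $n\ge r^Ce^{2\pi\sqrt r}$.*

*(i) Every Gaussian law $Q$ on $\mathbb R^n$ of order at most $r$ satisfies*

$$\min\{K(P_n,Q),K(Q,P_n)\}\ \ge\ -2\log\operatorname{aff}(P_n,Q)\ \ge\ r^{-C}\,n\,e^{-2\pi\sqrt r}.$$

*The bound $K(Q,P_n)\ge r^{-C}ne^{-2\pi\sqrt r}$ also holds for non-Gaussian $Q$ with finite variances and order at most $r$.*

*(ii) There is a stationary invertible Gaussian ARMA$(r,r)$ process, not depending on $n$, whose law $Q_n$ satisfies*

$$K(P_n,Q_n)+K(Q_n,P_n)\le r^C\,n\,e^{-2\pi\sqrt r}.$$

For a constant $C_*$, define

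$$r_n^{\pm}=\Big\lfloor\frac{(\log n)^2}{4\pi^2}\pm C_*\log n\,\log\log n\Big\rfloor .$$

**THEOREM 2.** *Assume Condition A and let $C_*$ be sufficiently large. As $n\to\infty$:*

*(i) there are stationary Gaussian ARMA$(r_n^+,r_n^+)$ laws $Q_n$ with $\operatorname{TV}(P_n,Q_n)\to0$;*

*(ii) $\operatorname{TV}(P_n,Q)\to1$ uniformly over Gaussian laws $Q$ of order at most $r_n^-$, and even over those with $r_t\le r_n^-$ for at least $n/r_n^-$ values of $t$;*

*(iii) a single test separates $P_n$ from all centered stationary Gaussian laws of order at most $r_n^-$, with both error probabilities tending to 0 uniformly.*

From now on $C_*$ is fixed and sufficiently large.

## 3. Regression, decorrelation and prediction

Total variation is invariant under translations and invertible linear maps. Hence Theorem 2(i) has two immediate consequences. First, model (1) is asymptotically equivalent to regression with ARMA$(r_n^+,r_n^+)$ errors, uniformly over all functions $f$, with no smoothness assumption. Second, the standardized innovations from the Kalman filter of that ARMA model, applied to $\varepsilon$, are within $o(1)$ of white noise in total variation. Thus a causal recursion with $r_n^+$ states decorrelates the errors. In the other direction we have the following.

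**COROLLARY 1.** *Assume Condition A. Suppose that one of the following distances stays bounded away from 1:*

*(a) the total variation distance between the law of $W_n\varepsilon$, where $W_n$ is an invertible matrix, and some Gaussian law with independent coordinates;*

*(b) the total variation distance between $P_n$ and the law of a finite sum $\sum_i\xi_iv_i$ with independent Gaussian $\xi_i$.*

*Then, for large $n$, all but at most $n/r_n^-$ of the points $t$ are straddled by more than $r_n^-$ rows of $W_n$ in case (a), or vectors $v_i$ in case (b).*

PROOF. In case (a) the independent law is nondegenerate, say with diagonal covariance $D$. Its image under $W_n^{-1}$ has inverse covariance $W_n^TD^{-1}W_n$. By (4), its $r_t$ is at most the number of rows that straddle $t$. In case (b), $r_t$ is at most the number of $v_i$ that straddle $t$. Apply Theorem 2(ii). □

In a pyramid algorithm with filters of length $M$, each point is straddled by $O(M\log n)$ basis vectors. So $M\ge c\log n$ is necessary for decorrelation in this sense. This remains true if the filters are not orthogonal and are allowed to depend on $H$, $n$, the level and the position.

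A *linear predictor with $r$ states* has the form

$$\hat\varepsilon_t=h_t^T\xi_t,\qquad \xi_{t+1}=F_t\xi_t+g_t\varepsilon_t,\qquad \xi_1=0\in\mathbb R^r,$$

with deterministic coefficients. Its excess risk at time $t$ is $e_t=E\{\hat\varepsilon_t-E(\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-1})\}^2$.

**COROLLARY 2.** *Under the assumptions of Theorem 1, the infimum of $n^{-1}\sum_{t\le n}e_t$ over linear predictors with $r$ states lies between $r^{-C}e^{-2\pi\sqrt r}$ and $r^Ce^{-2\pi\sqrt r}$.*

PROOF. Let $v_t$ be the innovation variances under $P_n$. They are bounded below because $\log S$ is integrable. Let $Q$ be the law under which the $\varepsilon_t-\hat\varepsilon_t$ are independent $N(0,\tilde v_t)$. This is a state space model with $r$ states, and

$$2K(P_n,Q)=\sum_t\Big\{\frac{e_t}{\tilde v_t}+\frac{v_t}{\tilde v_t}-1-\log\frac{v_t}{\tilde v_t}\Big\}.$$

For the lower bound take $\tilde v_t=v_t$ and use Theorem 1(i). For the upper bound take the Kalman predictor and the innovation variances of the process in Theorem 1(ii). These variances are at most $r^C$ by (15) below. □

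## 4. Preliminary estimates

### 4.1. The spectral density

**LEMMA 1.** *Put $x=\tan^2(\lambda/2)$. There is a finite measure $\mu$ on $(0,1]$, with infinite support, such that $g(x)=\int(x+u)^{-1}\mu(du)$ satisfies*

$$S_0=c_0+g(x)\ \text{ with }c_0>0\quad(d>0),\qquad\qquad S_0=xg(x)\quad(d<0).$$

*Moreover, $|S'(\lambda)|\le CS(\lambda)/|\lambda|$ for $0<|\lambda|\le\pi$.*

PROOF. Abel summation of (3) gives, for $\lambda\neq0$,

$$S_0(\lambda)=R_0(0)+\operatorname{sgn}(d)\int2\operatorname{Re}\frac{e^{i\lambda}}{1-ze^{i\lambda}}\,\nu(dz).$$

With $s=(1-z)/(1+z)$, the integrand equals $s(1+s)^2/(x+s^2)-(1+s)$. Hence

$$S_0=S_0(\pi)+\operatorname{sgn}(d)\int(x+u)^{-1}\mu_1(du),$$

where $\mu_1$ is the image of $s(1+s)^2\nu$ under $u=s^2$. If $d>0$, take $\mu=\mu_1$. If $d<0$, letting $x\to0$ gives $S_0(\pi)=\int u^{-1}d\mu_1$, and we take $\mu=u^{-1}\mu_1$.

The derivative bound follows from $|xg'(x)|\le g(x)$ when $|\lambda|\le\pi/2$. On the rest of the circle $|1-ze^{i\lambda}|\ge1$, so $S$ is smooth and positive there. □

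Let $T_N(h)$ be the $N\times N$ covariance matrix belonging to a spectral density $h$. Put

$$D_N(\lambda)=\sum_{j=1}^Ne^{ij\lambda},\qquad\psi(u)=u+u^{-1}-2 .$$

**LEMMA 2.** *(a) Suppose $h$ and $1/h$ are integrable. For a Gaussian process with spectral density $h$, the conditional covariance of $N$ consecutive values, given any finite set of other values, lies between $T_N(1/h)^{-1}$ and $T_N(h)$. In particular, $T_N(h)^{-1}\preceq T_N(1/h)$.*

*(b) If $N\ge2$ and*

$$T_N(1/S)^{-1}\preceq\Sigma'\preceq\Sigma:=T_N(S),\tag{5}$$

*then $\operatorname{tr}(I-\Sigma^{-1}\Sigma')\le C\log N$.*

PROOF. (a) The upper bound is clear. For $a,b\in\mathbb R^N$, let $\hat a,\hat b$ be the corresponding trigonometric polynomials. Let $w$ be a trigonometric polynomial with frequencies outside the block. Then

$$(a^Tb)^2=\Big|\frac1{2\pi}\int(\hat a-w)\overline{\hat b}\Big|^2\le\frac1{2\pi}\int|\hat a-w|^2h\ \cdot\ b^TT_N(1/h)b .$$

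Take $b=T_N(1/h)^{-1}a$ and minimize over $w$.

(b) Apply $1-1/\kappa\le\kappa-1$ to the eigenvalues $\kappa$ of $T_N(S)T_N(1/S)$. This bounds the trace by

$$\operatorname{tr}\{T_N(S)T_N(1/S)\}-N=\frac1{8\pi^2}\iint|D_N(\lambda-\omega)|^2\,\psi\Big(\frac{S(\lambda)}{S(\omega)}\Big)\,d\omega\,d\lambda .$$

By symmetry it suffices to integrate over $0<\omega<\lambda<\pi$, with $|D_N|^2$ replaced by $C\min\{N^2,(\lambda-\omega)^{-2}\}$. For $\omega\ge\lambda/2$, Lemma 1 gives $\psi\le C(\lambda-\omega)^2/\lambda^2$. For $\omega<\lambda/2$, we have $\psi\le C(\lambda/\omega)^{2|d|}$. The integral over $\omega$ is therefore at most $C\lambda\min(N^2,\lambda^{-2})$, whose integral over $\lambda$ is at most $C\log N$. □

### 4.2. A product estimate

Both the upper and the lower bound use nodes of the kind employed by Ganelius (1979). For an integer $m\ge2$ set

$$y_k=2\pi\sqrt k\quad(1\le k\le m),\qquad\eta=e^{-y_m},\qquad\ell(y)=\log\coth(|y|/2).$$

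Note that $|s-s'|/(s+s')=\exp\{-\ell(\log s-\log s')\}$ for $s,s'>0$.

**LEMMA 3.** *We have*

$$\sum_{j\ne k}\ell(y_k-y_j)\le y_k/4+C,\qquad1\le k\le m,\tag{6}$$

$$\sum_j\ell(y-y_j)\ge y/4-C\log m,\qquad0\le y\le y_m-\log m.\tag{7}$$

PROOF. Put $h(\kappa)=\ell(y-2\pi\sqrt\kappa)$. Then

$$\int_0^mh(\kappa)\,d\kappa=\frac1{2\pi^2}\int_0^{y_m}\ell(y-v)\,v\,dv .$$

Since $\ell$ is even with integral $\pi^2/2$, extending the last integral to the whole line gives $y/4$. For $y\ge0$, the range $v<0$ contributes $O(1)$. The range $v>y_m$ contributes a positive amount, which is at most $C(1+y_m)/m\le C$ if $y\le y_m-\log m$.

The function $h$ increases up to $\kappa_0=(y/2\pi)^2$ and then decreases. If $\kappa_0=k$, it follows that $\sum_{j\ne k}h(j)\le\int_0^mh$, which proves (6). In general, $\sum_jh(j)$ is at least $\int_0^mh$ minus the integral over the unit interval that contains $\kappa_0$. That integral is at most $C\log m$, because $\ell(v)\le\log(1+2/|v|)$ and $|y-2\pi\sqrt\kappa|\ge\pi|\kappa-\kappa_0|/\sqrt m$. This proves (7). □

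## 5. Separation from models of low order

In this section $m=r+1$.

### 5.1. The filters

Write $\rho(\lambda)=\rho_1(e^{i\lambda})/\rho_2(e^{i\lambda})$, where $\rho_1$ and $\rho_2$ are real polynomials without zeros on the unit circle. We keep the variable $s=(1-z)/(1+z)$. By Condition A there is $a\in(0,1)$ such that

$$\rho_1(z)^2\,\nu(dz)\ge cs^{-2d}\,ds\quad\text{on }0<s\le a .$$

For $1\le k\le m$, put $\tau_k=a\eta e^{y_k}\in[a\eta,a]$ and $z_k=(1-\tau_k)/(1+\tau_k)$. Define

$$\beta_k=\frac{s-\tau_k}{s+\tau_k}=\frac{z_k-z}{1-z_kz},\qquad\qquad A_k=\tau_k^{\,d-1/4}\,(1-\beta_k^2)\prod_{j\ne k}\beta_j .$$

These functions of $z$ are analytic on the closed unit disc and have real Taylor coefficients. Each $\beta_j$ has modulus 1 on the unit circle and vanishes at $s=\tau_j$.

**LEMMA 4.** *We have*

$$\sup_\lambda|A_k(e^{i\lambda})|^2S(\lambda)\le C\tau_k^{-1/2},\qquad\int|A_k(e^{i\lambda})|^2S(\lambda)\,d\lambda\le C\tau_k^{1/2}.\tag{8}$$

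*For every unit vector $w\in\mathbb R^m$,*

$$\int\Big(\sum_kw_kA_k\Big)^2\rho_1^2\,d\nu\ \ge\ c\,m^{-3}\eta^{1/2}.\tag{9}$$

PROOF. On the circle $s=-i\tan(\lambda/2)$, so

$$|1-\beta_k^2|=\frac{4|s|\tau_k}{|s|^2+\tau_k^2}\le C\min\Big(\frac{|\lambda|}{\tau_k},\frac{\tau_k}{|\lambda|}\Big).$$

Since $S\le C|\lambda|^{-2d}$ and $|d|<1/2$, this gives (8).

For (9), regard $F=\sum_jw_jA_j$ as a function of $s$, and choose $k$ with $w_k^2\ge1/m$. Every $A_j$ with $j\ne k$ vanishes at $\tau_k$. So (6) gives

$$F(\tau_k)^2\ge c\,m^{-1}\tau_k^{2d-1/2}e^{-y_k/2}.$$

Write $F=p/q$, where $q=\prod_j(s+\tau_j)^2$ and $\deg p<2m$. Let $J=[\tau_k/2,\tau_k]$. Expanding $p$ in Legendre polynomials on $J$ gives $p(\tau_k)^2\le4m^2|J|^{-1}\int_Jp^2$. Also $0<q\le q(\tau_k)$ on $J$. Therefore

$$\int_JF^2s^{-2d}ds\ \ge\ c\,m^{-2}\tau_k^{1-2d}F(\tau_k)^2\ \ge\ c\,m^{-3}\tau_k^{1/2}e^{-y_k/2}=c\,m^{-3}(a\eta)^{1/2}.\qquad\square$$

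### 5.2. Quadratic statistics

Let $a_{kj}$ and $a'_{kj}$, $j\ge0$, be the Taylor coefficients of $A_k$ and of $\operatorname{sgn}(d)\rho_1\rho_2A_k$, respectively. Take a block length $N$ with

$$N\eta\ge m^{C_0},\tag{10}$$

where $C_0$ is a sufficiently large constant. The constants $C$ and $c$ in this subsection do not depend on $C_0$.

Put $L=\lfloor N/(4m)\rfloor$. For $L\le t\le N-L$, define vectors $U_t,V_t\in\mathbb R^m$ by

$$U_{t,k}=\sum_{0\le j<L}a_{kj}\,\varepsilon_{t-j},\qquad V_{t,k}=\sum_{0\le j<L}a'_{kj}\,\varepsilon_{t+1+j}.$$

Thus $U_t$ is linear in $\varepsilon_1,\dots,\varepsilon_t$, and $V_t$ is linear in $\varepsilon_{t+1},\dots,\varepsilon_N$. Let $\Sigma=T_N(S)$ and $Z=\Sigma^{-1/2}(\varepsilon_1,\dots,\varepsilon_N)^T$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**LEMMA 5.** *Assume (10).*

*(a) Under $P_N$, $E\{(w^TU_t)(w^TV_t)\}\ge cm^{-3}\eta^{1/2}$ for every unit vector $w$.*

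*(b) For all $k,l$ and all numbers $|\gamma_t|\le1$, we can write $\sum_t\gamma_tU_{t,k}V_{t,l}=Z^TMZ$ with $\|M\|\le C\eta^{-1/2}$ and $\|M\|_F\le CN^{1/2}$.*

PROOF. On $|z|=1+a\eta/2$ we have $|1-z_kz|\ge a\eta/2$, and hence $|A_k|\le(C/\eta)^{m+2}$. Cauchy's estimate and (10) give

$$\sum_{j\ge L}(|a_{kj}|+|a'_{kj}|)\le\exp(Cm^{3/2}-cN\eta/m)\le N^{-3},$$

where we used $\log N=\log(N\eta)+2\pi\sqrt m$. So truncation at $L$ changes each $U_{t,k}$ and $V_{t,k}$ by $O(N^{-3})$ in $L^2$.

Without truncation, we would have

$$E\,U_{t,k}V_{t,l}=\frac{\operatorname{sgn}(d)}{2\pi}\int e^{i\lambda}\,(A_kA_l\rho_1^2)(e^{i\lambda})\,S_0(\lambda)\,d\lambda=\int A_kA_l\,\rho_1^2\,d\nu .$$

The second equality follows by expanding $A_kA_l\rho_1^2$ in powers of $z$ and using (3). By (8) all the variances are bounded, so truncation changes the expectation in (a) by $O(mN^{-3})$. Part (a) now follows from (9).

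For (b), write $(U_{t,k})_t=\mathcal U_kZ$ and $(V_{t,l})_t=\mathcal V_lZ$. The covariance matrix of a stationary sequence has norm at most the supremum of its spectral density. Hence (8) and the truncation bound give

$$\|\mathcal U_k\|\le C\tau_k^{-1/4},\qquad\|\mathcal U_k\|_F\le CN^{1/2}\tau_k^{1/4},$$

and likewise for $\mathcal V_l$. Take $M=\mathcal U_k^T\operatorname{diag}(\gamma_t)\mathcal V_l$. Then $\|M\|\le C(\tau_k\tau_l)^{-1/4}\le C\eta^{-1/2}$. To bound $\|M\|_F$, use the Frobenius norm on the factor with the smaller $\tau$ and the operator norm on the other. □

We need the following case of the inequality of Carbery and Wright (2001). If $p$ is a polynomial of degree at most 2 in a Gaussian vector and $Ep^2>0$, then, with an absolute constant $C$,

$$\Pr\{|p|\le u(Ep^2)^{1/2}\}\le Cu^{1/2},\qquad u>0.\tag{11}$$

**LEMMA 6.** *Assume (10). Let $\Sigma'$ satisfy (5), and let $\Gamma$ be an $N\times N$ covariance matrix with $r_t(\Gamma)\le r$ for at least $N/m$ values of $t$. Then any two Gaussian laws $P'$ and $Q$ with covariances $\Sigma'$ and $\Gamma$ have $\operatorname{aff}(P',Q)\le1/m$.*

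PROOF. The affinity of two Gaussian laws with given covariances is largest when their means agree. So we may take both means to be 0.

Let $\mathcal T$ be the set of $t\in[L,N-L]$ with $r_t(\Gamma)\le r$. It has at least $N/(2m)$ elements. For $t\in\mathcal T$, the $m\times m$ matrix $E_Q(U_tV_t^T)$ has rank at most $r<m$. Choose a unit vector $w_t$ in its kernel, and set

$$T=\sum_{t\in\mathcal T}(w_t^TU_t)(w_t^TV_t).$$

Then $E_QT=0$. By Lemma 5, $T=Z^TMZ$ with

$$\operatorname{tr}M\ge cm^{-4}N\eta^{1/2},\qquad\|M\|\le Cm^2\eta^{-1/2},\qquad\|M\|_F\le Cm^2N^{1/2}.$$

Under $P'$, the covariance $\Omega$ of $Z$ satisfies $\Omega\preceq I$, and $\operatorname{tr}(I-\Omega)\le C\log N$ by Lemma 2(b). Consequently, by (10),

$$\Delta:=E_{P'}T\ge\operatorname{tr}M-C\|M\|\log N\ge cm^{-4}N\eta^{1/2}.$$

Moreover, $\operatorname{Var}_{P'}T\le2\|M\|_F^2\le(\Delta/\kappa)^2$, where $\kappa=cm^{-6}(N\eta)^{1/2}$.

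Let $\mathcal E=\{|T-\Delta|\le\Delta\kappa^{-1/2}\}$. Chebyshev's inequality gives $P'(\mathcal E^c)\le1/\kappa$. Since $E_Q(T-\Delta)^2\ge\Delta^2$, inequality (11) gives $Q(\mathcal E)\le C\kappa^{-1/4}$. Hence

$$\operatorname{aff}(P',Q)\le P'(\mathcal E^c)^{1/2}+Q(\mathcal E)^{1/2}\le C\kappa^{-1/8},$$

which is at most $1/m$ when $C_0$ is large. □

### 5.3. Proof of the lower bounds

PROOF OF THEOREM 1(i). Let $Q$ be Gaussian with covariance $\Gamma$. If $\Gamma$ is singular, the affinity is 0. Otherwise let $\Gamma=GG^T$ be its Cholesky factorization. The submatrix $(G_{ij})_{j\le t<i}$ has rank $r_t(\Gamma)\le r$.

Put $N=\lceil m^{C_0}/\eta\rceil\le r^Ce^{2\pi\sqrt r}$. Divide the sample into $\lfloor n/N\rfloor$ consecutive blocks of length $N$ and a remainder. Under $Q$, the conditional covariance of a block, given the earlier observations, has the corresponding diagonal block of $G$ as its Cholesky factor. It therefore has order at most $r$. Under $P_n$, the conditional covariance satisfies (5), by Lemma 2(a).

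By Lemma 6, the two conditional laws have affinity at most $1/2$, whatever the earlier observations. Integrating $\sqrt{dP_n\,dQ}$ block by block, from last to first, gives

$$\operatorname{aff}(P_n,Q)\le2^{-\lfloor n/N\rfloor}.$$

This proves the claim for Gaussian $Q$ when $n\ge N$.

For general $Q$, let $Q^\circ$ be the Gaussian law with the same mean and covariance. If $Q^\circ$ is degenerate, then $K(Q,P_n)=\infty$. Otherwise $\log(dQ^\circ/dP_n)$ is a quadratic polynomial, so $K(Q,P_n)=K(Q,Q^\circ)+K(Q^\circ,P_n)\ge K(Q^\circ,P_n)$. □

The definition of $r_n^\pm$ gives

$$n\exp\big(-2\pi\sqrt{r_n^\pm}\big)=(\log n)^{\mp2\pi^2C_*+o(1)}.\tag{12}$$

PROOF OF THEOREM 2(ii) AND (iii). Take $r=r_n^-$ and $N=n$. By (12), condition (10) holds for large $n$ if $C_*$ is large. Lemma 6 with $\Sigma'=\Sigma$ then gives (ii).

For (iii), form the $m\times m$ matrix $\hat T=\sum_{t=L}^{n-L}U_tV_t^T$. Accept $P_n$ if every entry of $\hat T-E_{P_n}\hat T$ has absolute value at most $m^2\sqrt n$. By Lemma 5(b), each entry has variance at most $Cn$ under $P_n$. The probability of rejection is therefore $O(m^{-2})$.

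Now let $Q$ be centered, stationary, Gaussian and of order at most $r$. Then $E_Q(U_tV_t^T)$ does not depend on $t$, so $E_Q\hat T$ is singular. Apply Lemma 5(a) to a unit vector in its kernel. This shows that some entry of $E_Q\hat T-E_{P_n}\hat T$ has absolute value at least

$$cm^{-4}n\eta^{1/2}\ge m^3\sqrt n .$$

Applying (11) to the same entry of $\hat T-E_{P_n}\hat T$, we find that the probability of acceptance under $Q$ is at most $Cm^{-1/2}$. □

## 6. Construction of the ARMA model

**LEMMA 7.** *For each $r\ge2$ there is a stationary invertible Gaussian ARMA$(r,r)$ process such that, for all $n$,*

$$K(P_n,Q_n)+K(Q_n,P_n)\le r^C\Big\{ne^{-2\pi\sqrt r}+\big(ne^{-2\pi\sqrt r}\big)^{1-2|d|}\Big\}.$$

This contains Theorem 1(ii). Together with (12) and Pinsker's inequality, it gives Theorem 2(i).

The first step of the proof is the multipoint Padé approximation of a Markov function [Gonchar (1978); see Beckermann, Bisch and Luce (2022) for relative error bounds]. We include a short derivation.

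PROOF. If $r$ is bounded by a constant, take standard white noise. By Lemma 2(a), the left side is then at most $\operatorname{tr}\{T_n(S)+T_n(1/S)\}\le Cn$, which suffices. So let $r$ be large. Suppose that $\rho$ is of type ARMA$(r_0,r_0)$, and put

$$m=r-r_0,\qquad\theta=m\eta,\qquad\zeta_k=\theta e^{y_k},\qquad b(\zeta)=\prod_{k=1}^m\frac{\zeta-\zeta_k}{\zeta+\zeta_k}.$$

Here $\eta=e^{-2\pi\sqrt m}\asymp e^{-2\pi\sqrt r}$.

*Step 1: approximation of $g$.* The polynomial $q(u)=\prod_k\{u+\zeta_k^2(1-u)\}$ is positive on $[0,1]$. Let $\mathcal W$ be the $m$-dimensional subspace $\{p/q:\deg p<m\}$ of $L^2(\mu)$. Choose an orthonormal basis $v_1,\dots,v_m$ of $\mathcal W$ that diagonalizes the form $\int uv^2\,d\mu$, with eigenvalues $u_k\in(0,1]$. Define

$$g_m(x)=\max_{v\in\mathcal W}\int\{2v-(x+u)v^2\}\,d\mu=\sum_{k=1}^m\frac{\alpha_k}{x+u_k},\qquad\alpha_k=\Big(\int v_k\,d\mu\Big)^2 .$$

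We have $0<\sum_k\alpha_k\le\mu((0,1])$, since $1/q\in\mathcal W$ and by Bessel's inequality. Completing the square gives

$$g(x)-g_m(x)=\min_{v\in\mathcal W}\int\frac{\{1-(x+u)v(u)\}^2}{x+u}\,\mu(du).$$

The function $b(\zeta)+1/b(\zeta)$ is even. Under the substitution $\zeta^2=-u/(1-u)$ it becomes a rational function $\Phi(u)$ with denominator $q$ and numerator of degree at most $m$. For $0\le u<1$, $\zeta$ is purely imaginary and $|b(\zeta)|=1$. So $|\Phi|\le2$ on $[0,1]$. The point $u=-x$ corresponds to $\zeta=\sin(|\lambda|/2)$, and there $|\Phi(-x)|\ge1/|b(\zeta)|$.

If $q(-x)\ne0$, then $1-\Phi(u)/\Phi(-x)=(x+u)v(u)$ for some $v\in\mathcal W$. Using this $v$, and continuity at the remaining values of $x$, we obtain

$$0\le1-g_m(x)/g(x)\le4\,b\big(\sin(|\lambda|/2)\big)^2.\tag{13}$$

*Step 2: the spectral density.* Put $\tilde x=x+\theta^2$, and define

$$\tilde S=\rho\,\{c_0+g_m(\tilde x)\}\quad(d>0),\qquad\qquad\tilde S=\rho\,\tilde x\,g_m(\tilde x)\quad(d<0).$$

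This is a rational function of $\cos\lambda$ of degree at most $r$, positive and finite on the whole circle. It is therefore the spectral density of a stationary invertible ARMA$(r,r)$ process.

The function $g_m(x)$ decreases and $xg_m(x)$ increases. Hence (13) gives $|\tilde S/S-1|\le4b^2+\theta^2/x$. By (7), $b(\zeta)^2\le m^C(\theta/\zeta)^{1/2}$ for $\theta\le\zeta\le1$. Thus, for a suitable constant $C_1$ and $\lambda_0=m^{C_1}\eta<1$,

$$|\tilde S/S-1|\le m^C(\eta/|\lambda|)^{1/2}\le1/2,\qquad\lambda_0\le|\lambda|\le\pi.\tag{14}$$

On $|\lambda|\le\lambda_0$, the variable $\tilde x$ changes by a factor of at most $m^C$. By the same monotonicity, so does $\tilde S$. Therefore

$$m^{-C}\le\tilde S(\lambda)\,(|\lambda|+\eta)^{2d}\le m^C,\qquad|\lambda|\le\pi.\tag{15}$$

By (14), $\psi(S/\tilde S)\le m^C\eta/|\lambda|$ for $|\lambda|\ge\lambda_0$. By (15), $\psi(S/\tilde S)\le m^C(\lambda_0/|\lambda|)^{2|d|}$ for $|\lambda|<\lambda_0$. Since $\log(1/\eta)=2\pi\sqrt m$, integration gives

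$$\int\psi(S/\tilde S)\,d\lambda\le m^C\eta.\tag{16}$$

*Step 3: finite samples.* Choose polynomials $p_1,\dots,p_n$ in $e^{i\lambda}$, of degree less than $n$, that are orthonormal for $\tilde S\,d\lambda/2\pi$ and orthogonal for $S\,d\lambda/2\pi$. The eigenvalues of $T_n(\tilde S)^{-1}T_n(S)$ are then $\kappa_j=(2\pi)^{-1}\int|p_j|^2S$. The function $\psi$ is convex. Jensen's inequality, applied as in Berezin (1972), gives

$$K(P_n,Q_n)+K(Q_n,P_n)=\frac12\sum_j\psi(\kappa_j)\le\frac1{4\pi}\int\psi(S/\tilde S)\,\tilde S\sum_j|p_j|^2\,d\lambda.\tag{17}$$

The sum $\sum_j|p_j|^2$ is the quadratic form of $T_n(\tilde S)^{-1}$ at the vector $(e^{ij\lambda})_{0\le j<n}$. By Lemma 2(a) and (15),

$$
\begin{aligned}
\tilde S(\lambda)\sum_j|p_j|^2&\le\frac1{2\pi}\int|D_n(\omega)|^2\frac{\tilde S(\lambda)}{\tilde S(\lambda-\omega)}\,d\omega\\
&\le m^C\int_{-\pi}^{\pi}|D_n(\omega)|^2\Big(1+\frac{|\omega|}\eta\Big)^{2|d|}d\omega\ \le\ m^Cn\{1+(n\eta)^{-2|d|}\}.
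\end{aligned}
$$

Inserting this bound and (16) in (17) completes the proof. □

## 7. Discussion

### 7.1. Order selection

The threshold also appears when ARMA models are fitted to the noise without knowledge of $d$. Let $\mathcal M_r$ be the set of laws on $\mathbb R^n$ of centered real stationary Gaussian processes with spectral density

$$\sigma^2\prod_{j=1}^r\frac{|1-a_je^{i\lambda}|^2}{|1-b_je^{i\lambda}|^2},\qquad|a_j|,|b_j|\le1-n^{-2},\quad n^{-1}\le\sigma^2\le n .$$

Given $\varepsilon_1,\dots,\varepsilon_n$, let $\hat r$ maximize, over $1\le r\le n$, the maximal log-likelihood in $\mathcal M_r$ minus the penalty $r(\log n)^2$.

**THEOREM 3.** *Under Condition A,*

$$\hat r=\frac{(\log n)^2}{4\pi^2}+O_P(\log n\,\log\log n).$$

PROOF. We discretize the parameters, in the manner of Barron and Cover (1991). Put $\Lambda_r=\sup_{Q\in\mathcal M_r}\log(dQ/dP_n)$. This increases with $r$, and $\hat r$ maximizes $\Lambda_r-r(\log n)^2$.

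Take an $n^{-5}$-net, in the maximum norm, of the admissible values of $(a_j,b_j,\log\sigma^2)$. It has at most $n^{Cr}$ points. Passing to the nearest point changes the log spectral density by at most $1/n$. Multiply the covariance at each net point by $e^{1/n}$, and call the resulting set of laws $\mathcal N_r$. These laws have order at most $r$.

For each $Q\in\mathcal M_r$, with covariance $\Gamma$, there is $Q'\in\mathcal N_r$ whose covariance satisfies $\Gamma\preceq\Gamma'\preceq e^{2/n}\Gamma$. Hence $dQ\le e\,dQ'$. We use this to establish three bounds, each holding with probability tending to 1.

First, Markov's inequality and a union bound over the sets $\mathcal N_r$ give $\Lambda_r\le Cr\log n$ for all $r$ simultaneously.

Second, let $r=r_n^-$. For large $C_*$, Theorem 1(i) and (12) give $\operatorname{aff}(P_n,Q')\le\exp\{-(\log n)^6\}$ for all $Q'\in\mathcal N_r$. Markov's inequality for $(dQ'/dP_n)^{1/2}$ and a union bound give $\Lambda_{r_n^-}\le-(\log n)^5$.

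Third, let $r=r_n^+$. As a function of $x$, the ratio $\tilde S/\rho$ of Section 6 has all its zeros and poles in $[-C,-\theta^2]$. The corresponding $a_j$ and $b_j$ therefore have modulus at most $1-c\theta$, and $\theta\ge n^{-3/2}$ for large $n$ by (12). By (15), the innovation variance lies between $r^{-C}$ and $r^C$. So this model belongs to $\mathcal M_r$. Its total variation distance from $P_n$ tends to 0, and hence $\Lambda_{r_n^+}\ge-1$.

The criterion at $r_n^+$ is thus at least $-1-r_n^+(\log n)^2\ge-(\log n)^4$. By the second bound, $\hat r>r_n^-$. By the first,

$$\hat r\{(\log n)^2-C\log n\}\le r_n^+(\log n)^2+1,$$

so $\hat r\le r_n^++C\log n$. □

The proof that $\hat r>r_n^-$ applies to any penalty between 0 and $r(\log n)^2$, and so to AIC and BIC over the same classes. We have not proved the matching upper bound for those two criteria.

### 7.2. Scope of the results

Summation and differencing change each $r_t$ by at most 1. The total variation threshold is therefore the same for fractional Brownian motion with $H\neq1/2$ observed at $n$ equally spaced times.

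Some assumption beyond the decay of the covariances is needed. For $0<\alpha<1$, consider a sum of independent AR(1) processes with variances $2^{-j\alpha}$ and coefficients $\exp(-2^{-j})$, $j\ge0$. Its covariance at lag $k$ is of exact order $k^{-\alpha}$. Dropping the terms with $j>(3/\alpha)\log_2n$ changes every covariance by $O(n^{-3})$, while the eigenvalues of the covariance matrix stay bounded below. So order $O(\log n)$ suffices for this process. Condition A excludes it by requiring a continuum of time scales.

For non-Gaussian models we have bounded only $K(Q,P_n)$. A condition on covariances alone cannot give separation in total variation, since an event of very small probability can alter them.

Finally, (2) is about 2 for $n=10^4$ and about 5 for $n=10^6$. This is consistent with the small orders found adequate in numerical work. Our remainder term is not negligible at such sample sizes, however, and we have not determined the power of $r$ in Theorem 1.
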